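# Inapproximability of Non-Stochastic Capacities with Positive Overlap, and the Optimality of Kolmogorov's Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gap theorem is proved for codes over finite alphabets equipped with a confusability relation. For every small $\eta>0$, no algorithm distinguishes the following two cases. In the first, there are long codes of a given rate $R$ whose words are pairwise distinguishable in all but an $\eta$ fraction of the positions. In the second, every code of rate $\eta R$ has two words that are confusable in all but an $\eta$ fraction of the positions. It follows that the best rate over all block lengths of a finite, stationary, memoryless uncertain channel, with exponentially small positive overlap between codewords, cannot be approximated within any constant factor. It also follows that Kolmogorov's comparison of packings and coverings is optimal for powers of finite metric spaces: their $\epsilon$-capacity can be estimated by an algorithm if a factor of two is lost in the radius, and not if the loss is any smaller. The alphabet is part of the input throughout. The zero-error capacity, and capacities defined by an infimum over all block lengths, are not covered. The proof is a reduction from subgroup tests.

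## I. Introduction

This paper determines how much of the capacity of a non-stochastic channel can be captured by a formula. Shannon's probabilistic capacity is an optimization over one channel use [1]. His zero-error capacity [2], which Nair expressed through uncertain variables [3], has no known expression of this kind. Rangi and Franceschetti [4], building on Lim and Franceschetti [5], proposed an intermediate theory. The noise remains arbitrary, but the output sets of two codewords may overlap by a controlled amount. They proved multi-letter coding theorems, and reduced them to one letter under additional conditions on the channel. Whether some single-letter expression holds, or at least comes close, for all channels was left open.

The same question arises in Kolmogorov's geometric theory [6]. Covering a Cartesian power of a finite metric space by balls has a single-letter solution, given by rate-distortion theory [7]. Packing is harder. The basic comparison between the two problems loses a factor of two in the radius, and in coding theory this loss is the gap between the Gilbert–Varshamov and Hamming bounds. Bounds for general distances have been developed in [8]. Manin asked whether the optimal packing rate for the Hamming metric is computable [9], and Alon and Lubetzky asked whether one can decide if the zero-error capacity exceeds a given value [10].

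Uncomputability is known for capacities of channels with memory [11], [12], of Gaussian networks [13], and of quantum channels [14]. The closest of these to the present work is that of Wydaeghe [13], who starts from $\mathrm{MIP}^*=\mathrm{RE}$ [15] and also finds the best order of additive error that an algorithm can attain. Our channels are classical, memoryless, and have one sender and one receiver. Our starting point is the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick [16], [17].

Section II summarizes the results, and Section III gives the definitions. Section IV proves the gap theorem. Sections V and VI apply it to uncertain channels and to the $\epsilon$-capacity. Section VII gives further applications, and Section VIII concludes. Three lemmas are proved in the Appendix.

## II. Contributions

Our main result, Theorem 2, gives an undecidable gap in rate and in distance at once. The ratio between the two rates is arbitrarily large, and the two relative distances are arbitrarily close to one and to zero. Uncomputability of an exact value would leave room for good approximate formulas. The gap is what excludes them.

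We then apply the gap to the capacities of [4]. With the cardinality as uncertainty function and a geometric confidence sequence, the capacity $C_N(\{\delta_n\})^*$ admits no constant-factor approximation. The same holds for the asymptotic capacity with vanishing overlap, when the uncertainty function is a power of the cardinality given in the input. For the cardinality itself and noise sets of equal size, this last capacity has a single-letter approximation within a factor of two, but none within an additive constant.

Next, we obtain a sharp threshold for the $\epsilon$-capacity of powers of finite metric spaces. The rate-distortion function estimates it with a loss of two in the radius. No algorithm has a smaller loss, even if it may also err by any constant factor in the rate.

Several tools are borrowed. Cancelling a random graph against its complement goes back to Alon and Orlitsky [18]. Our stable subcodes combine the conditioning argument of [19] with the density-restoring idea of [20]. The last encoding step is the distance amplification of [21]. The main new ingredient is the converse, which applies to arbitrary codes. It constructs two codewords with a prescribed sparse pattern of differences, and chooses that pattern by a flow argument.

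## III. Uncertain Channels and Subgroup Tests

Rates are in bits and entropies are in nats.

### A. Capacities

A finite, stationary, memoryless uncertain channel assigns a nonempty set $N(x)\subseteq\mathscr Y$ to each $x\in\mathscr X$, where $\mathscr X$ and $\mathscr Y$ are finite. A word $x\in\mathscr X^n$ is received in $S_N(x)=N(x_1)\times\cdots\times N(x_n)$. We use the uncertainty functions
$$m_\theta(\mathscr S)=\left(|\mathscr S|/|\mathscr Y|^n\right)^\theta,\qquad \mathscr S\subseteq\mathscr Y^n,\quad 0<\theta\le 1 .$$
They satisfy the product rule and the union bound assumed in [4]. Let $V_N$ be a smallest set $N(x)$. A sequence $\{\delta_n\}$ is *admissible* if $0\le\delta_n<m_\theta(V_N)^n$.

**Definition 1** ([4]). A codebook $\mathcal X_n\subseteq\mathscr X^n$ is $(N,\delta_n)$-distinguishable if all distinct $x,x'\in\mathcal X_n$ satisfy
$$m_\theta(S_N(x)\cap S_N(x'))\le\delta_n/|\mathcal X_n| .$$
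The largest value of $n^{-1}\log_2|\mathcal X_n|$ over such codebooks is $R_{\delta_n}$, and $C_N(\{\delta_n\})^*=\sup_nR_{\delta_n}$.

We also consider the asymptotic capacities
$$\underline C_N=\sup_{\{\delta_n\}}\liminf_nR_{\delta_n},\qquad \overline C_N=\sup_{\{\delta_n\}}\limsup_nR_{\delta_n},$$
where the suprema are over admissible sequences. They differ from the analogue of Shannon's capacity in [4], which takes an infimum over all $n$, in that short block lengths are disregarded.

**Definition 2.** A quantity $C$ is *approximable* on a class of instances if there are a constant $B\ge1$ and an algorithm that returns, on every instance, a rational $y$ with $C/B-B\le y\le BC+B$.

A quantity that is not approximable has no single-letter or finite-letter expression that an algorithm can evaluate, even up to a constant factor.

A *separation relation* $\perp$ on $\mathscr X$ is a symmetric, irreflexive relation. Letters that are not separated are *confusable*. We write $d_\perp(x,x')$ for the number of positions $i$ with $x_i\perp x_i'$.

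### B. Subgroup tests

Let $\Gamma$ be the free group on a finite nonempty set $S$, and let $B_j$ be the set of its elements of length at most $j$. A *test* consists of $S$, a finite set $W\subseteq\Gamma$, and a family $\mathcal A$ of subsets of $W$. When $\Gamma$ acts on the right on a finite nonempty set $\Omega$, a point $x$ *passes* if $\{g\in W:xg=x\}\in\mathcal A$.

**Theorem 1** ([16, Main Theorem II and Theorem 7.4], [17, Theorem 1.1]). *From a Turing machine $\mathsf T$ one can compute a test and a rational $\lambda>0$ with the following properties. If $\mathsf T$ halts, there is a finite action in which every point passes. Otherwise, in every finite action at least a $\lambda$ fraction of the points fail.*

In [16] a test is a distribution over finitely many challenges, whose value is one in the first case and at most $1-\lambda$ in the second. The form above follows by requiring a point to pass all challenges of positive probability.

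## IV. The Gap Theorem

**Theorem 2.** *From a Turing machine $\mathsf T$ and a rational $0<\eta\le1/5$, one can compute a finite alphabet $\mathscr X$, a separation relation $\perp$, and an integer $R\ge1/\eta$ such that:*

1. *If $\mathsf T$ halts, then for all sufficiently large $n$ there are $2^{Rn}$ words in $\mathscr X^n$, any two of which satisfy $d_\perp\ge(1-\eta)n$.*
2. *If $\mathsf T$ does not halt, then for every $n\ge1$, any set of at least $2^{\eta Rn}$ words in $\mathscr X^n$ contains two distinct words with $d_\perp\le\eta n$.*

### A. Construction

Take the test of Theorem 1, and choose $\ell\ge1$ with $W\subseteq B_\ell$. Let $b=|B_\ell|$ and $F=2|S|$. Choose an integer $L>4b^2\ell/\lambda$, and let
$$\kappa=\frac1{2b(L+1)},\quad D=\left\lceil\frac{24F^2L}{\eta}\right\rceil,\quad M=\left\lceil\frac{16D}{\kappa\eta}\right\rceil,\quad r=\ell(LM+1)+1 .$$
Finally, let $q$ be a large integer. Every implied constant below is computable from $\mathsf T$ and $\eta$, and is independent of $q$ and $n$. A sufficiently large $q$ can therefore be computed.

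Let $\mathscr V$ be a set of size $2^\Lambda$ containing disjoint copies of $[q]$ and $S\times[q]^{B_{r-1}}$, with the integer $\Lambda$ as small as possible. Then $\Lambda=\Theta(\log q)$. We let
$$\tau=\Lambda^{-3},\qquad p=\Lambda^{-4},\qquad k=\Lambda^5,\qquad K=\Lambda^{73}.$$
A distribution on $\mathscr V$ is *flat* if all its atoms are at most $1/K$.

We need a sparse coloring of pairs whose values are correlated only when the pairs are literally equal.

**Lemma 1.** *For large $q$ one can compute a symmetric map $c:\mathscr V^2\to\{0,\pm1\}$, vanishing on the diagonal, with the following property. For $\sigma=\pm1$, let $E_\sigma=p^{-1}\mathbf 1[c=\sigma]-1$. For all maps $\phi,\phi':\mathscr V\to\mathscr V$, each of the kernels*
$$X(v,v')=E_\sigma(v,v'),$$
$$X(v,v')=E_\sigma(v,v')\,|c(\phi(v),\phi'(v'))|\,\mathbf 1[(\phi(v),\phi'(v'))\ne(v,v')]$$
*satisfies, for all flat $\pi,\pi'$ and all real functions $a,a'$,*
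$$\Big|\sum_{v,v'}\pi(v)\pi'(v')a(v)a'(v')X(v,v')\Big|\le p\,\|a\|_{L^2(\pi)}\|a'\|_{L^2(\pi')}.\tag{1}$$

*Proof.* See Appendix A. ∎

**Definition 3** (Tiles). A *tile* is a map $z:B_r\to[q]$ such that
$$\mathrm{St}(z)=\{g\in W:z(g)=z(1)\}\in\mathcal A,$$
and $z(gu)=z(u)$ for all $g\in\mathrm{St}(z)$ and $u\in B_{r-\ell}$.

Its *corners* are the $b$ values $z(u)$ with $u\in B_\ell$, and its *center* is $z(1)$. For each $s\in S$ it has a *positive face* $(s,(z(su))_{u\in B_{r-1}})$ and a *negative face* $(s,(z(u))_{u\in B_{r-1}})$. Corners and faces take values in $\mathscr V$.

When two tiles $z,z'$ are compared, each of the $F$ faces $f$ has a sign $\sigma_f$ and a *color* $c_f$, obtained by applying $c$ to its two values. The pair of tiles also has a *demand*
$$\beta(z,z')=\begin{cases}0&\text{if the centers agree},\\ 1&\text{if all } b \text{ corners differ},\\ -L&\text{otherwise.}\end{cases}\tag{2}$$

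**Definition 4** (Blocks and letters). A *block* is a sequence of $k$ tiles. Two blocks are *close* if, comparing them tile by tile,
$$\sum_f|c_f|\le2FL\tau k\qquad\text{and}\qquad\sum_f\sigma_fc_f+\tau\sum_i\beta(z_i,z_i')\le\frac{\tau k}4 .\tag{3}$$
Otherwise they are *far*. A letter of $\mathscr X$ is a sequence of $D$ blocks. Two letters are separated if some pair of corresponding blocks is far.

Every block is close to itself, so $\perp$ is a separation relation. We let $R=\lfloor\frac14\kappa k\log_2q\rfloor$. If no tile exists, then $\mathsf T$ does not halt, as the next subsection shows, and we output a one-letter alphabet.

The construction works as follows. Blocks that differ have a positive demand, which must be offset by face colors for the blocks to be close. A perfect action pairs all the faces, so the colors cancel and many blocks are far. Without such an action, the demand can be routed to faces that do not cancel.

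### B. Achievability

*Proof of Theorem 2, part 1.* Take an action in which every point passes. For large $n$, a disjoint union of copies gives such an action on a set $\Omega$ with $n/2\le|\Omega|\le n$. We proceed in three steps.

First, we choose the messages. Color $\Omega$ with $b$ colors so that $x$ and $xg$ get different colors whenever $g\in B_\ell$ and $xg\ne x$. Assign to the colors disjoint subsets of $[q]$ of size $q_0=\lfloor q/b\rfloor$. Consider the maps $y:\Omega\times[k]\to[q]$ for which $y(x,i)$ lies in the subset assigned to the color of $x$. A greedy choice gives at least
$$(q_0^\kappa/2)^{k|\Omega|}\ge q^{\kappa kn/4}\ge2^{Rn}$$
such maps, any two of which agree on at most a $\kappa$ fraction of the arguments. For each message $y$, the map $u\mapsto y(xu,i)$ is a tile. These $k$ tiles form the block of $x$.

Second, fix two messages, and let $\mathscr E\subseteq\Omega$ be the set of points whose blocks are far. At most a $b\kappa$ fraction of the tiles have an agreeing corner. The total demand is therefore at least
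$$(1-b\kappa(L+1))k|\Omega|=k|\Omega|/2 .$$
The positive $s$-face of tile $(x,i)$ equals the negative $s$-face of tile $(xs,i)$. Hence the signed colors of the close blocks cancel in pairs, except those whose partner lies in a far block. At most $F|\mathscr E|$ close blocks contain such a face. Summing (3) over the close blocks gives
$$\frac{\tau k}{4}|\Omega|\ \ge\ -2F^2L\tau k|\mathscr E|+\tau k\left(\frac{|\Omega|}2-|\mathscr E|\right),$$
so that $|\mathscr E|\ge|\Omega|/(12F^2L)$.

Finally, assign $D$ independent uniform points of $\Omega$ to each of the $n$ positions. The probability that some subset of $\Omega$ of density at least $1/(12F^2L)$ is missed by $\eta n$ or more positions is at most
$$4^n\exp\left(-\frac{D\eta n}{12F^2L}\right)\le(4/e^2)^n<1 .$$
Fix an assignment for which this does not happen. Encode a message by writing in each position the blocks of its $D$ points. Any two codewords are then separated in at least $(1-\eta)n$ positions. ∎

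### C. Stable subcodes

For the rest of this section, assume that $\mathsf T$ does not halt and that $\mathcal X_n\subseteq\mathscr X^n$ has at least $2^{\eta Rn}$ words. A word consists of $t=nDk$ tiles. By the choice of $M$,
$$\ln|\mathcal X_n|\ge 2t(\ln q)/M .\tag{4}$$
Losing a factor of at most $|\mathcal A|^t$, pass to a subcode $\mathcal X_n'$ on which $\mathrm{St}(z_i)$ is constant for each $i\in[t]$.

The faces and corners of the $t$ tiles are $(F+b)t$ functions $V_f:\mathcal X_n'\to\mathscr V$, which we call *variables*. Every nonempty $A\subseteq\mathcal X'_n$ carries the uniform distribution. Let $\psi(A)$ be the number of distinct nonconstant functions among the restrictions $V_f|_A$, and let
$$J(A)=\ln|A|-(1+\ln K)\psi(A)-\frac1\Lambda\sum_fH_A(V_f).$$
The function $\psi$ cannot increase when $A$ is replaced by a subset.

**Definition 5.** A set $A$ is *stable* if every partition of $A$ into sets $A_j$ satisfies $\sum_j\frac{|A_j|}{|A|}J(A_j)\le J(A)$.

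Every set has a *stabilizing partition*, that is, a partition into stable cells that does not decrease the average of $J$. Any partition maximizing this average will do.

**Lemma 2.** *Let $A$ be stable and let $V_f$ be nonconstant on $A$. Then:*

1. *The law of $V_f$ is flat.*
2. *If $V_e|_A\ne V_f|_A$, then $\Pr_A[V_e=V_f]\le1/K$.*
3. *$\sum_eI_A(V_f;V_e)\le\Lambda H_A(V_f)\le\Lambda^2$. In particular, at most $\Lambda$ variables coincide with $V_f$ on $A$.*

*Proof.* Consider an event $\{V_f=v\}$ or $\{V_e=V_f\}$ of probability $x\in(0,1)$, and split $A$ accordingly. The average of $\ln|A|$ decreases by the binary entropy of $x$, which is at most $x\ln(e/x)$. On the event, $\psi$ decreases by at least one. The average entropy of each variable does not increase. Stability gives $(1+\ln K)x\le x\ln(e/x)$, and hence $x\le1/K$.

For part 3, split $A$ by the value of $V_f$. The average of $J$ changes by at least $-H_A(V_f)+\Lambda^{-1}\sum_eI_A(V_f;V_e)$, which must be nonpositive. ∎

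Let $\chi(A)$ be the number of tiles whose center is nonconstant on $A$. Choose a nonempty $A_0\subseteq\mathcal X_n'$ that maximizes
$$J(A)-\psi(A)-\frac{\ln q}M\chi(A).$$
Every nonempty $A\subseteq A_0$ then satisfies
$$J(A_0)-J(A)\ \ge\ \psi(A_0)-\psi(A)+\frac{\ln q}{M}\big(\chi(A_0)-\chi(A)\big)\ \ge\ 0 .\tag{5}$$
In particular, $A_0$ is stable. Comparing $A_0$ with $\mathcal X_n'$ and using (4), we obtain for large $q$
$$J(A_0)\ge t\left(\frac{\ln q}M-O(\ln\ln q)\right)\ge t .\tag{6}$$
We also have the following property:
$$\text{a nonconstant function on }A_0\text{ is the center of at most }M\text{ tiles.}\tag{7}$$
Indeed, splitting $A_0$ by the value of such a function lowers the average of $J$ by at most $\ln q$. If there were more than $M$ such tiles, (5) would force a larger loss on every cell.

A *class* is a maximal set of variables that are equal and nonconstant on $A_0$. It has at most $\Lambda$ members, and consists entirely of faces or entirely of corners. Define $\beta_i$ by (2), reading "constant on $A_0$" for "agree" and "nonconstant on $A_0$" for "differ".

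The next lemma is the only step of the converse that uses the assumption that $\mathsf T$ does not halt.

**Lemma 3** (Flow). *There are numbers $\xi_f\in[-L,L]$, one for each face, which are equal within each class, vanish on the faces that are constant on $A_0$, and satisfy*
$$\beta_i+\sum_{f\text{ a face of tile }i}\sigma_f\xi_f\le0\qquad\text{for every }i\in[t].\tag{8}$$

*Proof.* See Appendix B. ∎

To realize this flow, we need to set the color of one class while leaving the others almost undisturbed.

**Lemma 4** (Coupling). *Let $A,A'$ be stable, let the face $V_f$ be nonconstant on both, and let $\sigma=\pm1$. The laws of $V_f$ on $A$ and on $A'$ have a coupling $\omega$ with the following properties.*

1. *$\omega\{c=\sigma\}\ge1-4\sqrt p$.*
2. *Let $\mathcal G$ be a set of faces, none of which coincides with $V_f$ on $A$ or on $A'$. Draw $(v,v')$ from $\omega$, and then draw independent uniform words from $A\cap\{V_f=v\}$ and $A'\cap\{V_f=v'\}$. The expected number of nonzero colors in $\mathcal G$ exceeds its value for a uniform pair from $A\times A'$ by at most $12p\Lambda^2$.*

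*Proof.* See Appendix C. ∎

### D. Converse

*Proof of Theorem 2, part 2.* We construct a random pair of codewords $(Z,Z')$. We then show that its colors nearly follow a prescribed pattern, and finally that almost all of its blocks are close.

*The random pair.* Independently for each class of faces, choose a *target* $\zeta$, equal to $\operatorname{sgn}\xi$ with probability $\tau|\xi|$ and to zero otherwise. Faces that are constant on $A_0$ have target zero. Thus $\mathbb E\zeta_f=\tau\xi_f$.

A class is *spoiled* on $A\subseteq A_0$ if, on $A$, it is constant or coincides with another class. A spoiled class remains spoiled on every subset. At most $2(\psi(A_0)-\psi(A))$ classes are spoiled on $A$.

Start with $A=A'=A_0$, and visit the classes of faces in a fixed order. If the current class has a nonzero target and is spoiled on neither $A$ nor $A'$, make the following *move*.

1. Draw $(v,v')$ from the coupling of Lemma 4, with $\sigma$ equal to the target.
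2. Restrict $A$ and $A'$ to the words in which the class has value $v$ and $v'$, respectively.
3. Independently replace each of the two sets by a cell of its stabilizing partition, chosen with probability proportional to size.

Both sets are stable after each move. At the end, draw $Z\in A$ and $Z'\in A'$ independently and uniformly.

Since $\omega$ has the correct marginals, a move lowers the expectation of $J(A)$ by at most $\Lambda$. The expected number of moves is at most $\tau LFt$. The final set therefore satisfies
$$\mathbb E[J(A_0)-J(A)]=O(t/\Lambda^2),\tag{9}$$
and so does $A'$. By (5), the expected number of classes spoiled on either final set is $O(t/\Lambda^2)$. They contain $O(t/\Lambda)$ variables in expectation.

*Errors in the demands.* A corner whose class is not spoiled on the final set $A$ has a flat law there. It agrees in $Z$ and $Z'$ with conditional probability at most $1/K$. Corners that are constant on $A_0$ always agree. Hence
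$$\mathbb E\,\#\{i:\beta(Z_i,Z_i')\ne\beta_i\}=O(t/\Lambda).\tag{10}$$

*Errors in the colors.* A face can have $c_f\ne\zeta_f$ in three ways.

- Its target is nonzero, but its class is spoiled when visited. The target is independent of the state at that time. The expected number of such faces is therefore at most $\tau L\cdot O(t/\Lambda)$.
- Its class is moved, but receives the wrong color. This has conditional probability at most $4\sqrt p$, and later moves do not change the color. The expected number of such faces is $O(\tau t/\Lambda^2)$.
- Its target is zero, but its color is not. Condition on all the targets, and track the expected number of such faces for a uniform pair from $A\times A'$. By (1) and Lemma 2, it is initially at most $4pFt$. By Lemma 4, steps 1 and 2 of a move raise its expectation by at most $12p\Lambda^2$. Step 3 leaves its expectation unchanged. The total is $O(pt+\tau tp\Lambda^2)$.

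Adding the three contributions gives
$$\mathbb E\,\#\{f:c_f\ne\zeta_f\}=O(\tau t/\Lambda).\tag{11}$$

*The blocks.* Fix a block. By (8), the sum $\sum_f\sigma_f\zeta_f+\tau\sum_i\beta_i$ over this block has nonpositive mean. The sum $\sum_f|\zeta_f|$ has mean at most $FL\tau k$. Classes have at most $\Lambda$ members, so both sums have variance at most $\Lambda FL\tau k$. Since $\tau k=\Lambda^2$, Chebyshev's inequality shows that both are within $\tau k/8$ of their means with probability $1-O(1/\Lambda)$.

When this happens, the block satisfies (3) provided that, within the block,
$$2\,\#\{f:c_f\ne\zeta_f\}+\tau(L+1)\,\#\{i:\beta(Z_i,Z_i')\ne\beta_i\}\le\tau k/8 .$$
By (10) and (11), the expected number of blocks violating this inequality is $O(t/(k\Lambda))$. The expected number of far blocks is thus $O(nD/\Lambda)$. For large $q$, we have $d_\perp(Z,Z')\le\eta n$ with probability at least $3/4$.

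It remains to exclude $Z=Z'$. By (5), (6), (9) and Markov's inequality, $\ln|A|\ge J(A)\ge t/2$ with probability $1-O(\Lambda^{-2})$. Hence
$$\Pr[Z=Z']\le O(\Lambda^{-2})+e^{-t/2}<1/4,$$
and the required pair exists. ∎

## V. Capacity of Stationary Memoryless Uncertain Channels

We now turn the separation relation into overlaps of noise sets.

**Theorem 3.** *The following statements hold for finite, stationary, memoryless uncertain channels, even when all the sets $N(x)$ have the same size.*

1. *For the uncertainty function $m_1$ and the sequence $\delta_n=m_1(V_N)^{3n}$, the capacity $C_N(\{\delta_n\})^*$ is not approximable.*
2. *If the uncertainty function is $m_\theta$, with a rational $\theta\in(0,1]$ given in the input, then neither $\underline C_N$ nor $\overline C_N$ is approximable.*
3. *For $m_1$, no algorithm computes $\underline C_N$ or $\overline C_N$ within any fixed additive error.*

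*Proof.* Apply Theorem 2, and choose an integer $j\ge1$ with $\alpha=2^j\ge|\mathscr X|$. Given an integer $d_1\ge2$, let $d(x,x')$ be $0$ for equal letters, $d_1$ for separated letters, and $1$ otherwise. Extend $d$ to words by summation, so that
$$d_1d_\perp\le d\le n+(d_1-1)d_\perp .\tag{12}$$

For each unordered pair of distinct letters, create $\alpha^{d_1-d(x,x')}$ outputs that belong only to $N(x)$ and $N(x')$. Add private outputs until $|N(x)|=\alpha^{d_1}$ for every $x$, and unused outputs until $|\mathscr Y|=\alpha^{d_1+1}$. Then
$$m_\theta(V_N)=\alpha^{-\theta},\qquad m_\theta(S_N(x)\cap S_N(x'))=\alpha^{-\theta(n+d(x,x'))}.$$

For part 1, take $\theta=1$ and $d_1=6$. A codebook is distinguishable exactly when all its distances are at least $2n+\log_\alpha|\mathcal X_n|$, a number that is at most $3n$. If $\mathsf T$ halts, the codes of Theorem 2 have $d\ge4.8n$, and the capacity is at least $R$. Otherwise, every codebook of rate at least $\eta R$ has a pair with $d\le2n$, and the capacity is at most $\eta R$.

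For part 2, take $\theta=1/j$ and $d_1=3R$, so that the overlap is $2^{-n-d}$. If $\mathsf T$ halts, the codes of Theorem 2 have $d\ge(R+1)n$. They are distinguishable for $\delta_n=4^{-n}$, and so $\underline C_N\ge R$. For every admissible sequence, distinguishability requires $d>\log_2|\mathcal X_n|$. If $\mathsf T$ does not halt, (12) therefore gives $\overline C_N\le1+3\eta R\le4\eta R$.

In both parts, suppose that an algorithm as in Definition 2 exists, and choose $\eta\le1/5$ with $6B^2\eta<1$. Since $\eta R\ge1$, its output is at least $R(1/B-B\eta)$ when $\mathsf T$ halts, and at most $5B\eta R$ otherwise. This would decide the halting problem.

For part 3, use the channel of part 1 in parallel with a noiseless channel having $\alpha^2$ letters. Now $m_1(V_N)=\alpha^{-3}$. Words with different noiseless parts have no overlap, and the others have overlap $\alpha^{-3n-d}$.

If $\mathsf T$ halts, combine every noiseless word with every codeword of Theorem 2. The resulting codebook has at most $\alpha^{3n}$ words and is distinguishable for $\delta_n=\alpha^{-4n}$. Thus $\underline C_N\ge2j+R$.

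If $\mathsf T$ does not halt, a codebook with at least $\alpha^{2n}2^{\eta Rn}$ words contains two words with the same noiseless part and with $d\le2n<\log_\alpha|\mathcal X_n|$. No admissible sequence permits this, so $\overline C_N\le2j+\eta R$. The difference $(1-\eta)R$ can be made arbitrarily large. ∎

Part 3 cannot be strengthened to arbitrary constant factors. The following bound is an adaptation of the classical cutoff-rate argument [22].

**Theorem 4.** *Let all the sets $N(x)$ have the same size, and use $m_1$. Let $G(x,x')=|N(x)\cap N(x')|/|N(x)|$, and let $R_0=-\log_2\min_PP^{\mathsf t}GP$, where $P$ ranges over input distributions. Then*
$$R_0/2\le\underline C_N\le\overline C_N\le R_0 .$$

*Proof.* A minimizer $P$ satisfies $(GP)(x)\ge2^{-R_0}$ for every $x$. Let $U$ be uniform on a distinguishable codebook $\mathcal X_n$, so that $U^{\mathsf t}G^{\otimes n}U\le2/|\mathcal X_n|$. Since $G$ is a Gram matrix, the Cauchy–Schwarz inequality gives
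$$2^{-2nR_0}\le(U^{\mathsf t}G^{\otimes n}P^{\otimes n})^2\le\frac{2}{|\mathcal X_n|}\,2^{-nR_0},$$
which proves the upper bound.

For the lower bound, assume $R_0>0$. Take $\delta_n=m_1(V_N)^n/2$ and $J_n=\lfloor2^{nR_0/2}/2\rfloor$, and draw $2J_n$ independent words from $P^{\otimes n}$. By Markov's inequality, the expected number of pairs with $G^{\otimes n}>1/(2J_n)$ is at most $4J_n^32^{-nR_0}\le J_n$. Deleting one word from each such pair leaves, for some outcome, at least $J_n$ distinct words. Any $J_n$ of them form a distinguishable codebook. ∎

## VI. The $\epsilon$-Capacity of Product Spaces

Let $(\mathscr X,\rho)$ be a finite metric space with rational distances, and equip $\mathscr X^n$ with the metric $n^{-1}\sum_i\rho(x_i,x_i')$. Let $C_\epsilon(n)$ be the base-two logarithm of the largest number of points at pairwise distance greater than $2\epsilon$. Let $H_\epsilon(n)$ be the base-two logarithm of the smallest number of closed balls of radius $\epsilon$ covering the space. Kolmogorov's inequalities [6] read
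$$C_\epsilon(n)\le H_\epsilon(n)\le C_{\epsilon/2}(n).\tag{13}$$
We write $\underline C(\epsilon)$ and $\overline C(\epsilon)$ for the lower and upper limits of $C_\epsilon(n)/n$.

**Theorem 5.** *Fix $a\ge1$. The following are equivalent.*

1. *There are a constant $B\ge1$ and an algorithm that, given $(\mathscr X,\rho)$ and a rational $\epsilon>0$, returns a rational $y$ with*
$$\overline C(\epsilon)/B-B\le y\le B\,\underline C(\epsilon/a)+B .$$
2. *$a\ge2$.*

*For $a<2$, no such algorithm exists even if all nonzero distances are $1$ or $2$ and the two limits are interchanged.*

*Proof.* By the type covering lemma and its converse [7, Ch. 9], $H_\epsilon(n)/n$ tends to
$$\max_{P_X}\ \min_{P_{Y|X}:\ \mathbb E\rho(X,Y)\le\epsilon}I(X;Y),$$
measured in bits. This single-letter quantity can be computed to any precision. By (13) it lies between $\overline C(\epsilon)$ and $\underline C(\epsilon/2)$, which settles the case $a\ge2$.

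Now let $a<2$, and choose a rational $0<\eta\le1/5$ with $2(1-2\eta)/a\ge1+\eta$ and $6B^2\eta<1$. On the alphabet of Theorem 2, let $\rho$ be $2$ on separated pairs and $1$ on all other pairs of distinct letters. This is a metric. Take $\epsilon=1-2\eta$.

If $\mathsf T$ halts, the codewords of Theorem 2 have distance at least $2(1-\eta)>2\epsilon$, so $\underline C(\epsilon)\ge R$. Otherwise, every code of rate at least $\eta R$ has two words at distance at most $1+\eta\le2\epsilon/a$, so $\overline C(\epsilon/a)\le\eta R$. As in Theorem 3, the output $y$ would decide whether $\mathsf T$ halts. ∎

Table I compares the results.

| Quantity | Computable guarantee | Impossible guarantee |
|---|---|---|
| $C_N(\{\delta_n\})^*$, with $m_1$ and $\delta_n=m_1(V_N)^{3n}$ | – | any constant factor |
| $\underline C_N,\overline C_N$, with $m_\theta$ in the input | – | any constant factor |
| $\underline C_N,\overline C_N$, with $m_1$ and equal noise sizes | factor $2$ | any additive constant |
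| $\epsilon$-capacity of powers of a finite metric space | factor $2$ in the radius | any smaller factor in the radius |

*Table I. Limits of approximation.*

## VII. Applications

### A. Zero-error communication with adversarial erasures

Suppose that an adversary may erase up to $\varrho n$ outputs of an uncertain channel. Let $x\perp x'$ mean that $N(x)\cap N(x')=\emptyset$. A codebook is then decodable without error exactly when $d_\perp>\varrho n$ for all pairs of codewords.

**Corollary 1.** *For every fixed $0<\varrho<1$, the zero-error capacity of finite, stationary, memoryless uncertain channels under an erasure fraction $\varrho$ is not approximable. This holds whether the capacity is defined by a lower or an upper limit.*

*Proof.* Every separation relation arises from a channel: use as outputs the singletons and the confusable pairs, and let $N(x)$ consist of those containing $x$. Apply Theorem 2 with $\eta<\min(\varrho,1-\varrho)$. The capacity is at least $R$ if $\mathsf T$ halts and at most $\eta R$ otherwise. The argument of Theorem 3 completes the proof. ∎

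### B. Hierarchies of converse bounds

The obstruction also applies to methods that produce better and better upper bounds, such as hierarchies of semidefinite programs.

**Corollary 2.** *Let $C$ be one of the capacities in Corollary 1 or in parts 1 and 2 of Theorem 3. Suppose that an algorithm lists, for each instance, a sequence of valid rational upper bounds on $C$. For every $B\ge1$ there is an instance on which all these bounds exceed $BC+B$.*

*Proof.* Otherwise, for small $\eta$, the algorithm eventually lists a bound below $R$ exactly when $\mathsf T$ does not halt. The non-halting machines would then be recursively enumerable. ∎

## VIII. Conclusion

Allowing a small positive overlap between codewords does not lead to a general single-letter theory. In the settings of Theorem 3, some restriction on the channel, such as those imposed in [4], is unavoidable. For packings in powers of finite metric spaces, the elementary comparison with coverings already has the best loss in the radius that any algorithm can achieve.

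Several questions are not settled here. Our converse leaves an $\eta$ fraction of the positions uncontrolled, so it says nothing about the zero-error capacity itself. Our metrics depend on the instance, so the results do not decide Manin's question for the Hamming metric or its Euclidean counterpart. The good codes appear only at large block lengths, so the capacities of [4] defined by an infimum over all lengths are not covered. Finally, we do not know whether the factor of two in Theorem 4 is optimal.

## Appendix

### A. Proof of Lemma 1

A flat distribution is a convex combination of uniform distributions on sets of size $K$. By Jensen's inequality, it suffices to show that every $K\times K$ submatrix of each kernel has operator norm at most $pK$. This is a decidable condition, so a valid $c$ can be found by exhaustive search once we show that one exists.

Give each unordered pair of distinct values, independently, the col" "$+1$ with probability $p$, the color $-1$ with probability $p$, and the color $0$ otherwise. Fix $\sigma$, sets $U,U'$ of size $K$, the restrictions of $\phi,\phi'$ to them, and sign vectors $a,a'$ on them. There are at most $2\cdot2^{6\Lambda K}$ such choices. Let $Y$ be $p$ times the second kernel on $U\times U'$. Its entries lie in $[-1,1]$.

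In the sum $\sum a(v)a'(v')Y(v,v')$, discard the at most $2K$ terms with $v'\in\{v,\phi(v)\}$. Each remaining term either vanishes identically or has the form
$$\pm(\mathbf 1[c(e)=\sigma]-p)\,|c(e^*)|,\qquad e=\{v,v'\},\quad e^*=\{\phi(v),\phi'(v')\}\ne e .$$
Order $\mathscr V$, and split the terms according to whether $v<v'$ or $v>v'$. In each half, a pair $e$ indexes at most one term. The graph of the map $e\mapsto e^*$ has out-degree at most one and no loops, so it is $3$-colorable. We obtain six groups of terms, within each of which the pairs $e$ are distinct and none of them occurs as an $e^*$.

Conditionally on the colors of all other pairs, the terms of a group are independent and centered. By Hoeffding's inequality, their sum exceeds $4K^{3/2}\Lambda^{1/2}$ in absolute value with probability at most $2e^{-8\Lambda K}$. The first kernel is handled in the same way, with two groups. Since $32\cdot2^{6\Lambda K}e^{-8\Lambda K}<1$, some coloring satisfies
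$$|a^{\mathsf t}Ya'|\le26K^{3/2}\Lambda^{1/2}$$
for all choices and for both kernels. By convexity, the bound extends to all vectors with entries in $[-1,1]$. Therefore
$$\|Y\|^4\le\operatorname{tr}(YY^{\mathsf t})^2=\sum_{u,u'}Y(u,u')\sum_{v,v'}Y(v,u')Y(v,v')Y(u,v')\le26K^{7/2}\Lambda^{1/2}.$$
With $K=\Lambda^{73}$ and $\Lambda\ge3$, this gives $\|Y\|\le K\Lambda^{-8}=p^2K$, as required. ∎

### B. Proof of Lemma 3

Suppose that (8) has no solution. We will construct a finite action in which fewer than a $\lambda$ fraction of the points fail, contradicting Theorem 1.

*Step 1: nearly balanced weights.* By the minimax theorem, there are weights $w_i\ge0$ such that
$$\sum_iw_i\beta_i>L\sum_{\gamma}\Big|\sum_{f\in\gamma}\sigma_fw_{i(f)}\Big|,$$
where $\gamma$ ranges over the classes of faces and $i(f)$ is the tile containing $f$. Call a tile *active* if its center is nonconstant on $A_0$. Normalize the weights so that the active tiles have total weight one. Then
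$$w\{i:\beta_i=-L\}<\frac1L,\qquad\sum_\gamma\Big|\sum_{f\in\gamma}\sigma_fw_{i(f)}\Big|<\frac1L .\tag{14}$$

Let $X_{i,u}$ be the function $z\mapsto z_i(u)$ on $A_0$. The *pattern* of radius $j$ at $(i,g)$ is the tuple of functions
$$P_j(i,g)=(X_{i,gu})_{u\in B_j}.$$
It is *active* if its entry at $u=1$ is nonconstant. Let $\mu_{j,g}$ be the measure on active patterns given by $\mu_{j,g}(a)=w\{i:P_j(i,g)=a\}$.

For $s\in S$ and $|g|+j\le r-1$, the patterns $P_j(i,sg)$ and $P_j(i,g)$ occupy the same coordinates of the positive and the negative $s$-face of tile $i$, respectively. A face containing an active pattern is nonconstant. Thus (14) gives $\|\mu_{j,sg}-\mu_{j,g}\|_1\le1/L$. Applying this along a reduced word, in one direction or the other at each letter, we obtain
$$\|\mu_{j,g}-\mu_{j,1}\|_1\le\ell/L\qquad(g\in B_\ell,\ j+\ell\le r-1).\tag{15}$$

*Step 2: a radius at which patterns determine their neighbors.* Let $I$ be a random active tile with law $w$, and write $P_j=P_j(I,1)$. By (7), $H(P_{LM\ell}\mid P_0)\le\ln M$. By the chain rule, there is a multiple $j$ of $\ell$, with $j+2\ell\le r-1$, such that
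$$H(P_{j+\ell}\mid P_j)\le\frac{\ln M}{LM}\le\frac1L .$$
Let $\mu=\mu_{j,1}$. For $a$ in the support of $\mu$, let $\hat a$ be a most likely value of $P_{j+\ell}$ given $P_j=a$. The entropy of a distribution is at least one minus its largest atom, so $\Pr[P_{j+\ell}\ne\widehat{P_j}]\le1/L$. For $g\in B_\ell$, let $T_ga$ be the pattern of radius $j$ at position $g$ inside $\hat a$.

Call a tile $i$ *regular* if, for every $g\in B_\ell$, the pattern $P_{j+\ell}(i,g)$ is of the form $\hat a$. By (14), and by (15) at radius $j+\ell$, the active tiles that are not regular have weight at most $(1+b(\ell+1))/L$.

Call $a$ *coherent* if $a=P_j(i,1)$ for some regular tile $i$. In this case
$$T_ga=P_j(i,g),\qquad T_uT_ga=P_j(i,gu)\qquad(g,u\in B_\ell).\tag{16}$$
In particular, $T_{g^{-1}}T_ga=a$, so each $T_g$ is injective on the coherent patterns. Moreover, Definition 3 and the constancy of $\mathrm{St}(z_i)$ give
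$$\{g\in W:T_ga=a\}=\mathrm{St}(z_i)\in\mathcal A .\tag{17}$$

*Step 3: removing the weights.* Let $\mu^*(a)$ be the weight of the regular tiles with $P_j(i,1)=a$. For coherent $a$, let
$$\nu(a)=\min\Big(\mu^*(a),\ \min_{g\in B_\ell}\mu(T_ga)\Big),$$
and let $\nu(a)=0$ otherwise. By (16), $\mu_{j,g}(T_ga)\ge\mu^*(a)$ for coherent $a$. Injectivity and (15) then give
$$\sum_{a\text{ coherent}}(\mu^*(a)-\mu(T_ga))^+\le\ell/L$$
for each $g$. Consequently,
$$\sum_a\nu(a)\ge1-\frac{1+b(\ell+1)+b\ell}L\ge1-\frac{4b\ell}L .$$
Integrating over thresholds, we find $h>0$ such that $\Omega=\{a:\mu(a)>h\}$ is nonempty and its subset $\Omega_0=\{a:\nu(a)>h\}$ has relative size at least $1-4b\ell/L$. Each $T_g$ maps $\Omega_0$ injectively into $\Omega$. For each $s\in S$, extend $T_s|_{\Omega_0}$ to a permutation of $\Omega$. This defines an action of $\Gamma$.

All but a fraction $4b^2\ell/L<\lambda$ of the points $a\in\Omega$ satisfy $a\in\Omega_0$ and $T_ga\in\Omega_0$ for every $g\in B_\ell$. For such a point, $a\cdot g=T_ga$ for all $g\in B_\ell$, by induction on the length of $g$. Indeed, let $s\in S$.

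- If $g=g's$, then (16) gives $(T_{g'}a)\cdot s=T_sT_{g'}a=T_ga$.
- If $g=g's^{-1}$, then (16) gives $(T_ga)\cdot s=T_sT_ga=T_{g'}a$.

By (17), all these points pass, which is the desired contradiction. ∎

### C. Proof of Lemma 4

Let $\pi,\pi'$ be the laws of $V_f$ on $A,A'$. They are flat by Lemma 2. We first construct the coupling, and then bound its effect on one other face.

*The coupling.* By (1), the row averages of $E_\sigma$ with respect to $\pi'$ have $L^2(\pi)$ norm at most $p$. The set $U$ of rows whose average is at most $\sqrt p$ therefore satisfies $\pi(U^c)\le p$. Define $U'$ likewise for columns, and let
$$Y(v,v')=\mathbf 1_U(v)\mathbf 1_{U'}(v')\,(E_\sigma(v,v')+1).$$
This kernel is nonnegative and is supported on $\{c=\sigma\}$. Its row and column averages $y(v),y'(v')$ are at most $1+\sqrt p$. By (1), its overall average satisfies $\bar y\ge(1-p)^2-p\ge1-\sqrt p$. Define
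$$\omega(v,v')=\pi(v)\pi'(v')\left(1+\frac{Y(v,v')-y(v)-y'(v')+\bar y}{1+3\sqrt p}\right).$$
Its marginals are $\pi$ and $\pi'$, and $\omega\ge\pi\pi'Y/(1+3\sqrt p)\ge0$. Hence it is a coupling, and
$$\omega\{c=\sigma\}\ge\frac{1-\sqrt p}{1+3\sqrt p}\ge1-4\sqrt p .$$

*Its effect on a face $e\in\mathcal G$.* Let
$$\Delta(v,u)=\Pr_A[V_f=v,V_e=u]-\pi(v)\Pr_A[V_e=u],\qquad I_e=I_A(V_f;V_e),$$
and define $\Delta'$ and $I_e'$ in the same way on $A'$. The probability of $c_e\ne0$ changes by $1/(1+3\sqrt p)$ times
$$\sum_{v,u,v',u'}\Delta(v,u)\Delta'(v',u')\,Y(v,v')\,|c(u,u')| .\tag{18}$$
Write $\sum_u|\Delta(v,u)|=\pi(v)a(v)$, and define $a'$ similarly. Pinsker's inequality gives $\|a\|_{L^2(\pi)}^2\le2I_e$ and $\|a'\|_{L^2(\pi')}^2\le2I_e'$. We split (18) into three parts.

First, consider the summand $\mathbf 1_U\mathbf 1_{U'}$ of $Y$. Since $\sum_v\Delta(v,u)=0$, and likewise for $\Delta'$, it can be replaced by $\mathbf 1_{U^c}\mathbf 1_{U'^c}$. By the Cauchy–Schwarz inequality, it contributes at most $2p\sqrt{I_eI_e'}$ in absolute value.

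Second, consider the summand $\mathbf 1_U\mathbf 1_{U'}E_\sigma$ on the terms with $(u,u')\ne(v,v')$. Choose $\phi(v)=u$ with probability proportional to $|\Delta(v,u)|$, arbitrarily when $a(v)=0$, and independently choose $\phi'$ from $\Delta'$. These terms equal the expectation of the bilinear form in (1) for the second kernel, evaluated at
$$\mathbf 1_U(v)\,a(v)\operatorname{sgn}\Delta(v,\phi(v))$$
and at its primed counterpart. They contribute at most $2p\sqrt{I_eI_e'}$ in absolute value.

Finally, the remaining terms contribute at most
$$\frac1p\sum_v|\Delta(v,v)|\sum_{v'}|\Delta'(v',v')| .$$
For any set $Q\subseteq\mathscr V$, the event $\{V_f=V_e\in Q\}$ has probability $x\le1/K$ under the joint law, by Lemma 2. It has probability $x_0\le1/K$ under the product of the marginals, by flatness. The binary relative entropy is at least $(x-x_0)^2/(2\max(x,x_0))$, so data processing gives $|x-x_0|\le\sqrt{2I_e/K}$. Applying this to the sets on which $\Delta(v,v)$ is positive and negative yields
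$$\sum_v|\Delta(v,v)|\le2\sqrt{2I_e/K}.$$
The same holds on $A'$, so the last contribution is at most $8\sqrt{I_eI_e'}/(pK)\le8p\sqrt{I_eI_e'}$.

Thus (18) is at most $12p\sqrt{I_eI_e'}$ in absolute value. By Lemma 2 and the Cauchy–Schwarz inequality, $\sum_e\sqrt{I_eI_e'}\le\Lambda^2$. Summing over $e\in\mathcal G$ completes the proof. ∎
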